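# Time Slot Pricing in Optimal Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company prices $n$ time slots of limited capacity. Each member of a non-atomic population weighs these prices against a convex cost for deviating from a preferred time, and takes the best slot or none. The company maximizes its revenue subject to the capacities. Bilenne and Meunier solved this problem in time $O(n^3|P|^3)$ for a finite price set $P$. For real prices, they obtained a gap $O(\delta^{1/8})$ on grids of step $\delta$ under regularity assumptions.

We solve the finite case in time $O(n^2|P|^2)$ and prove that this is optimal in their model of computation, even for randomized algorithms. For real prices, we compute feasible prices with normalized additive error $\varepsilon$ in time $O(n^3/\varepsilon^2)$, given $O(n/\varepsilon)$ approximate quantiles of the population and without the regularity assumptions. We also improve the grid exponent from $1/8$ to $1/2$, which is best possible uniformly in the capacities.

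## 1 Introduction

### 1.1 Motivation

The operator of a charging station for electric vehicles can use prices to move demand from crowded hours to quiet ones. Bilenne and Meunier [2] modeled this task as a bilevel program and showed that it is solvable in polynomial time when the prices come from a finite set.

Their algorithm is cubic in the number of slot–price pairs. For real prices, their analysis guarantees a gap $\varepsilon$ after a time of order $\varepsilon^{-24}$, with a constant exponential in the number of slots. This paper determines the complexity of the finite case and brings the cost of the real case down to $O(n^3\varepsilon^{-2})$.

### 1.2 Problem Formulation

We use the model of [2]. Slot $j\in[n]$ has a time $t_j$ and a capacity $\nu_j\ge0$, with $t_1<\dots<t_n$. The preferred times of the users follow a finite absolutely continuous measure $\mu$ on $\mathbb R$. A strictly convex function $d\colon\mathbb R\to\mathbb R$, minimal at $0$, gives the cost of a deviation.

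Write $v_j(s)=-d(s-t_j)$. Under a price profile $p$, a user with preferred time $s$ gets *utility* $v_j(s)-p_j$ from slot $j$. Declining the service is option $0$, with $v_0\equiv0$ and $p_0=0$. Slot $j$ is a best option on the set
$$I_j(p)=\{s\in\mathbb R: v_j(s)-p_j\ge v_k(s)-p_k\ \text{ for } k=0,\dots,n\},$$
and its *load* is $\mu(I_j(p))$. Given a price set $P$, the problem is
$$\text{maximize}\quad R(p)=\sum_{j=1}^n p_j\,\mu(I_j(p))\qquad\text{subject to}\quad \mu(I_j(p))\le\nu_j,\quad p_j\in P\quad\forall j\in[n].\tag{U}$$
Its value is denoted by $\operatorname{Opt}(P)$. No user pays more than $V=-d(0)$. When $P=\mathbb R$ we assume $V>0$ and $\mu(\mathbb R)>0$, since the value is zero otherwise.

### 1.3 Contributions

As in [2], arithmetic and comparisons take constant time. So does evaluating $d$, and so does solving $d(s)=y$ or $d(s)-d(s-t)=y$. The measure is accessed through *queries*, each of which returns $\mu(X)$ for an interval $X$ in constant time.

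Our main result improves the bound $O(n^3|P|^3)$ of [2, Theorem 1.1].

**Theorem 1.1.** *For finite $P$, one can find an optimal solution of (U), or detect infeasibility, in time $O(n^2|P|^2)$.*

In this model the bound is optimal up to a constant factor.

**Theorem 1.2.** *Let $n,m\ge3$ and $d(s)=(s^2-1)/2$. There are $n$ slots with capacities, and a set $P$ of $m$ prices, for which every algorithm that solves (U) with probability at least $2/3$ needs at least $n^2m^2/3750-n$ queries in the worst case. This holds even if $\mu$ is supported on a known interval, on which its density lies in $[1/2,3/2]$.*

We now turn to $P=\mathbb R$. A *$K$-sample* is a sequence $z_1<\dots<z_K$ such that
$$\frac{a-1}{K}<\frac{\mu((-\infty,z_a])}{\mu(\mathbb R)}<\frac aK\qquad\forall a\in[K].$$
It can be read off the quantile function of $\mu$. If, as in [2], the density is at most $\bar\mu$ and the support lies in a known interval of length $\Lambda$, then bisection finds each $z_a$ with $O(\log(2K\bar\mu\Lambda/\mu(\mathbb R)))$ queries.

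**Theorem 1.3.** *Let $P=\mathbb R$ and $0<\varepsilon\le1$. Given a $\lceil6n/\varepsilon\rceil$-sample, one can compute in time $O(n^3/\varepsilon^2)$ a feasible profile $p$ and a number $\mathrm{UB}$ such that*
$$R(p)\le\operatorname{Opt}(\mathbb R)\le\mathrm{UB}\le R(p)+\varepsilon V\mu(\mathbb R).$$

The capacities are respected exactly. Once the sample is given, the theorem needs neither strong convexity, nor bounded support, nor bounds on the density.

The prices in Theorem 1.3 need not lie on a grid. For grid prices, [2, Theorem 1.2] gives lower and upper bounds at distance $O(\delta^{1/8})$ in time $O(n^3/\delta^3)$. We find the correct exponent and drop the positive lower bound on the density assumed there. Put $P_\delta=\delta\mathbb Z\cap[0,V+\delta)$ and $\Delta=\min_j(t_{j+1}-t_j)$, with $\Delta=\infty$ if $n=1$.

**Theorem 1.4.** *Suppose that $d$ is strongly convex with parameter $M$ and that the density of $\mu$ is at most $\bar\mu$. For every $\delta>0$,*
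$$\operatorname{Opt}(P_\delta)\le\operatorname{Opt}(\delta\mathbb Z)\le\operatorname{Opt}(\mathbb R)\le\operatorname{Opt}(P_\delta)+2nV\bar\mu\max\Big(\frac{\delta}{M\Delta},\sqrt{\frac{2\delta}{M}}\Big).$$
*No bound $o(\sqrt\delta)$ on $\operatorname{Opt}(\mathbb R)-\operatorname{Opt}(\delta\mathbb Z)$ holds uniformly in the capacities.*

By Theorem 1.1, the two outer terms can be computed in time $O(n^2(1+V/\delta)^2)$.

### 1.4 Literature Review

To our knowledge, the bounds of [2] are the best previously available for (U). The encoding of a profile by its sequence of active slots comes from that paper, and Lemma 3.1 below is a reformulation of it. What is new in Theorem 1.1 is the way the best sequence is found.

For that step we use the incremental construction of arrangements [4, 7] and the zone theorem for pseudolines [1, 8]. Edelsbrunner and Guibas [6] used arrangements in a similar way to speed up dynamic programs over convex chains. The proof of Theorem 1.2 hides one of many local perturbations from the algorithm, in the spirit of the adversary arguments of Erickson and Seidel [9].

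Problem (U) is a form of envy-free unit-demand pricing, which is APX-hard for general valuations [10]. Chawla et al. [3] give an approximation scheme for ordered items without capacities. Van Lent, Golak, and Grigoriev [13] study finitely many customers who share one preferred location. They obtain a fully polynomial approximation scheme without capacities, by dynamic programming on a line arrangement, and a pseudo-polynomial algorithm with capacities. Neither model contains (U).

In Section 4, tentative prices are raised until demand fits supply. This is the idea of Walrasian equilibria with reserve prices of Guruswami et al. [10]. We implement it with the Hungarian method [12] and with an ascending auction [5, 11].

## 2 Preliminary Results

Let $J_j(p)$ be the set of points where $j$ is best among the slots $1,\dots,n$, so that $I_j(p)=J_j(p)\cap\{v_j\ge p_j\}$. The first two facts are essentially in [2, Section 2 and Lemma 4.2].

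**Fact 2.1.** *For $1\le j<k$, the function $v_k-v_j$ is continuous and strictly increasing. If $d$ is strongly convex with parameter $M$, its difference quotients are at least $M(t_k-t_j)$.*

This is the monotonicity of secant slopes, applied to $d$ and to the convex function $d(s)-Ms^2/2$.

**Fact 2.2.** *The sets $I_j(p)$ and $J_j(p)$ are closed intervals, possibly empty, and the $J_j(p)$ cover $\mathbb R$. If $j<k$, $s\in J_j(p)$, and $s'\in J_k(p)$, then $s\le s'$. In the interior of $I_j(p)$, slot $j$ is the only best option.*

Indeed, the utility of slot $j$ minus that of another option is strictly monotone or strictly concave. The ordering follows from $(v_k-v_j)(s)\le p_k-p_j\le(v_k-v_j)(s')$.

We also use the standard technique of sliding-window maxima.

**Fact 2.3.** *Consider a list of $k$ numbers and $k'$ windows of consecutive positions, whose left ends and right ends are both nondecreasing. The maxima over all windows can be computed in time $O(k+k')$.*

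One keeps in a double-ended queue the elements of the current window that exceed all later elements of that window. Each element enters and leaves at most once. Throughout, $\max\varnothing=-\infty$.

For real prices, it is convenient to move the capacities into the objective. Define
$$S(p)=\sum_{j=1}^n p_j\min\big(\nu_j,\mu(I_j(p))\big).$$

**Lemma 2.1.** *We have $\operatorname{Opt}(\mathbb R)\le\sup\{S(p):p\in[0,V]^n\}$.*

*Proof.* A feasible $p$ satisfies $R(p)=S(p)$. Lower every price above $V$ to $V$. This changes no load, because a slot $j$ priced at $V$ or more has negative utility except possibly at $t_j$. Then raise every negative price to $0$. This removes nonpositive terms from $S$ and can only enlarge the sets $I_j$ of the other slots. ∎

## 3 Algorithm when $P$ Is Finite

We derive Theorems 1.1 and 1.2 from three lemmas, whose proofs are given in Section 3.3.

### 3.1 Description of the Algorithm and Proof of Theorem 1.1

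A *curve* is a pair $c=(j,q)\in[n]\times P$, identified with the function $u_c=v_j-q$. There are $N=n|P|$ curves. Write $a\prec c$ if the slot of $a$ precedes that of $c$ and the equation $u_a=u_c$ has a solution. This solution is unique by Fact 2.1. We call it the *crossing point* $x_{ac}$.

For $c=(j,q)$, define
$$G_c(x)=\mu(\{s\le x:u_c(s)\ge0\})\qquad\text{for }x\in[-\infty,+\infty].$$
This function is nondecreasing, and one query evaluates it. Let $W_c$ be the closure in $[-\infty,+\infty]$ of
$$\{s\in\mathbb R:u_c(s)\ge v_\ell(s)-\max P\ \ \forall\ell\in[n]\}.$$
By Fact 2.1, $W_c$ is an interval that can be computed in time $O(n)$.

A *chain ending at $y\in(-\infty,+\infty]$* is a sequence of curves $c_i=(j_i,q_i)$, $i=1,\dots,h$, with $h\ge1$ and $c_i\prec c_{i+1}$ for $i<h$, that meets the following requirement. With $x_0=-\infty$, $x_i=x_{c_ic_{i+1}}$ for $0<i<h$, and $x_h=y$, we have for all $i\in[h]$
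$$x_{i-1}\le x_i,\qquad x_{i-1},x_i\in W_{c_i},\qquad G_{c_i}(x_i)-G_{c_i}(x_{i-1})\le\nu_{j_i}.\tag{1}$$
Its *reward* is $\sum_i q_i\big(G_{c_i}(x_i)-G_{c_i}(x_{i-1})\big)$. The chain is *complete* if $y=+\infty$.

**Lemma 3.1.** *The revenues of the feasible profiles are exactly the rewards of the complete chains. A complete chain yields a feasible profile with the same value in time $O(n)$.*

**Lemma 3.2.** *The sorted lists of crossing points on all $N$ curves can be computed in total time $O(N^2)$.*

Ordinary sorting would cost $O(N^2\log N)$, so Lemma 3.2 serves only to remove a logarithm.

*Proof of Theorem 1.1.* Let $\Phi_c(y)$ be the largest reward of a chain ending at $y$ whose last curve is $c=(j,q)$. By Lemma 3.1, the optimal value is $\max_c\Phi_c(+\infty)$, where $-\infty$ means infeasibility.

Consider the pair $(-\infty,0)$ and the pairs $(x_{ac},\Phi_a(x_{ac}))$ for $a\prec c$. Let $E_c$ be the list of those whose first coordinate lies in $W_c$, sorted by that coordinate. If $y\notin W_c$, then $\Phi_c(y)=-\infty$. Otherwise, removing the last curve of a chain gives
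$$\Phi_c(y)=qG_c(y)+\max\big\{T-qG_c(x):(x,T)\in E_c,\ x\le y,\ G_c(x)\ge G_c(y)-\nu_j\big\}.\tag{2}$$

The quantity $T-qG_c(x)$ does not depend on $y$. Since $G_c$ is nondecreasing, the two conditions in (2) select a window of $E_c$, and both ends of this window move to the right as $y$ increases.

Process the curves in the order of their slots. The values $\Phi_c(y)$ are needed only at $y=+\infty$ and at the points $x_{cb}$ with $c\prec b$. Lemma 3.2 supplies these points, and the order of $E_c$, already sorted. Two pointers locate the windows, and Fact 2.3 gives all the required values of $\Phi_c$ in time $O(N)$.

The total time is $O(N^2)$. Storing the maximizers in (2) lets us recover an optimal chain, and hence an optimal profile. ∎

### 3.2 Query Lower Bound and Proof of Theorem 1.2

Let $d(s)=(s^2-1)/2$ and $H=\lfloor n/3\rfloor\lfloor m/3\rfloor$.

**Lemma 3.3.** *There exist $n$ slots with capacities, a set of $m$ prices, a measure $\mu_0$, and, for all integers $0\le a\le b<H$, measures $\mu_{ab}$ and pairwise disjoint intervals $Z_{ab}$ with the following properties.*

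1. *All the measures are supported on the same interval, with density in $[1/2,3/2]$ on it, and (U) is feasible for each of them.*
2. *The measures $\mu_{ab}$ and $\mu_0$ agree on every interval with no endpoint in $Z_{ab}$.*
3. *The optimal revenue is strictly larger under $\mu_{ab}$ than under $\mu_0$.*

*Proof of Theorem 1.2.* Suppose that the algorithm makes at most $Q$ queries. Fix its random choices and run it on $\mu_0$. Mark the endpoints of the queried intervals. If it outputs a profile $p$, also mark the endpoints of $I_1(p),\dots,I_n(p)$. At most $2Q+2n$ points are marked.

Suppose that $Z_{ab}$ contains no marked point. By property 2, the run on $\mu_{ab}$ is identical, and $p$ has the same loads under both measures. Thus $p$ is infeasible under $\mu_{ab}$, or it earns at most the optimal revenue under $\mu_0$. By property 3, the answer is wrong for $\mu_{ab}$. An answer that is not a profile is wrong by property 1.

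For fixed random choices, the algorithm is therefore correct on at most $2Q+2n$ of the measures $\mu_{ab}$. Averaging gives $2Q+2n\ge\frac23\cdot\frac{H(H+1)}2$, so $Q\ge H^2/6-n$. Finally, $H\ge nm/25$. ∎

### 3.3 Proofs of the Lemmas

*Proof of Lemma 3.1.* Let $p$ be feasible, and let $j_1<\dots<j_h$ be the slots for which $J_j(p)$ has positive length. The union of these intervals is closed and misses only finitely many points, so it is $\mathbb R$. By Fact 2.2, consecutive ones share an endpoint, at which the corresponding curves $c_i=(j_i,p_{j_i})$ cross.

Since all prices are at most $\max P$, we have $J_{j_i}(p)\subseteq W_{c_i}$. The load of $j_i$ is $G_{c_i}(x_i)-G_{c_i}(x_{i-1})$, and the other loads vanish. Hence the $c_i$ form a complete chain with reward $R(p)$.

Conversely, given a complete chain, set $p_{j_i}=q_i$ and price every other slot at $\max P$. Let $s\in[x_{i-1},x_i]$ be real.

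- For $i\le k<h$ we have $s\le x_k$, so $u_{c_k}(s)\ge u_{c_{k+1}}(s)$.
- For $1\le k<i$ we have $s\ge x_k$, so $u_{c_{k+1}}(s)\ge u_{c_k}(s)$.

Thus $c_i$ is a best curve of the chain at $s$. As $s\in W_{c_i}$, it is also at least as good as every slot outside the chain, so $s\in J_{j_i}(p)$.

The intervals $[x_{i-1},x_i]$ cover $\mathbb R$, and the sets $J_j(p)$ of two different slots share at most one point. Therefore slot $j_i$ has load $G_{c_i}(x_i)-G_{c_i}(x_{i-1})$, and the other loads vanish. By (1), $p$ is feasible, and its revenue is the reward of the chain. ∎

For the next proof, a *simple pseudoline arrangement* is a finite family of graphs of continuous functions on $\mathbb R$ such that any two meet exactly once, cross there, and no three have a common point. We use the following classical result.

**Zone theorem** [1, 8]. *In a simple arrangement of $k$ pseudolines, the faces having an edge on a given pseudoline have $O(k)$ edges in total.*

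*Proof of Lemma 3.2.* Number the curves $1,\dots,N$ by nondecreasing slot. For $a<b$, the difference $u_b-u_a$ is strictly increasing or is a nonzero constant.

*Making all pairs cross.* Compute all crossing points and choose $L>0$ so that they lie in $(-L,L)$. Keep $u_a$ on $[-L,L]$, and continue it on both sides as an affine function of slope $a$. For $a<b$, the difference $u_b-u_a$ is now nondecreasing, has exactly one zero, and is strictly increasing near that zero. The zero can be computed in constant time and equals the original crossing point when there is one. We still denote it by $x_{ab}$.

*Removing triple points.* Lift the curves $N,N-1,\dots,1$ in turn by positive constants. Take each constant small enough to preserve the properties above and all strict inequalities that currently hold between crossing points.

Suppose that curves $a<b<c$ originally have a common point. When $c$ is lifted, $a$ and $b$ have not yet moved, so $x_{ac}$ becomes smaller than $x_{ab}$. At $x_{ac}$ we then have $u_c=u_a>u_b$, whence
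$$x_{bc}<x_{ac}<x_{ab}.\tag{3}$$
The lifted curves thus form a simple pseudoline arrangement. The constants need not be computed. To compare two crossing points on a common curve, compare their values before lifting and break ties by (3).

*Building the arrangement.* Following [4, 7], insert the curves in the order $1,\dots,N$ and maintain the planar subdivision as a doubly connected edge list. A new curve $c$ starts in the bottom face. In each face that it visits, scan the boundary for the edge through which it leaves, if any, and split the face. Whether $c$ crosses a given edge of a curve $a$ is decided by comparing $x_{ac}$ with the ends of that edge.

Since $c$ crosses each earlier curve once, it visits no face twice. By the zone theorem, the insertion takes time $O(N)$. At the end, we read the crossing points along each curve and discard those outside $(-L,L)$. ∎

*Proof of Lemma 3.3.* The users will be concentrated near $0$, where two almost free slots delimit the market of one expensive slot. Many choices of the three slots nearly fill the expensive one, and a hidden perturbation favors one of these choices.

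*The instance.* Put $h=\lfloor n/3\rfloor$ and $g=\lfloor m/3\rfloor$, so that $H=hg$. Let
$$\lambda=\frac1{3H},\qquad\theta=1-2\lambda\in(0,1),\qquad\rho=\frac{1-\theta^2}2.$$
We use three groups of slots and prices, with the following parameters.

| group | $\tau$ | $\sigma$ | $C$ |
|---|---|---|---|
| left | $-1$ | $1+\theta$ | $3H$ |
| middle | $\theta$ | $\rho$ | $3H+\rho H$ |
| right | $1$ | $1-\theta$ | $3H$ |

Let $\zeta>0$ be small. All asymptotic notation in this proof refers to $\zeta\to0$ with $n$ and $m$ fixed. Each group contributes the times and the prices
$$\tau-\zeta\,\frac{C-\sigma i}{\tau}\quad(0\le i<h),\qquad\qquad\frac{1-\tau^2}2+\zeta\sigma hk\quad(0\le k<g).$$
The left and right prices are nonnegative and $O(\zeta)$, and we call them *low*. The middle prices are $\rho+O(\zeta)$, and we call them *high*.

The price $0$ occurs twice, so fewer than $m$ distinct prices have been defined. Complete $P$ with *closing* prices $1,2,\dots$, which exceed $V=1/2$. Closing every slot is always feasible. Place the at most two remaining slots at times $3$ and $4$, where they attract no user near $0$.

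Let $\mu_0$ be the Lebesgue measure on $[-3H\zeta,3H\zeta]$. Expanding the square shows that slot $i$ of a group, at price $k$ of the same group, gives the user $s=\zeta w$ the utility
$$\zeta\big(\tau w+C-\sigma(i+hk)\big)+O(\zeta^2),\tag{4}$$
uniformly for $|w|\le3H$. We call $i+hk$ the *rank* of this slot–price pair. In each group, the ranks take every value in $\{0,\dots,H-1\}$ once.

*Revenue under $\mu_0$.* Describe a profile by the labels of its prices, so that there are finitely many profiles, independent of $\zeta$. We claim that each of them either has revenue $O(\zeta^2)$, or admits a middle slot $j$ and a number $\ell$ with
$$\mu_0(I_j(p))=\zeta(\ell+o(1)),\qquad R(p)=\zeta(\rho\ell+o(1)).\tag{5}$$

To see this, note that low prices contribute $O(\zeta^2)$ to the revenue. Closing prices attract nobody, and neither do high prices outside the middle group. Only middle slots with a high price remain, and their utility is $O(\zeta)$. If there is no such slot, the revenue is $O(\zeta^2)$. The same holds if some middle slot has a low price, because that slot has utility $\rho+O(\zeta)$.

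In the remaining case, the middle slots with a high price have distinct ranks. By (4), the one of least rank, say $j$, beats the others on the whole support. Its only competitors are option $0$ and left or right slots with low prices. Their utilities have the form $\zeta(\alpha w+\beta)+O(\zeta^2)$ with $\alpha\in\{-1,0,1\}$ and $\beta$ independent of $\zeta$. Since $\alpha\ne\theta$, the indicator of $\zeta w\in I_j(p)$ converges for all but finitely many $w\in[-3H,3H]$. Dominated convergence gives (5), which proves the claim.

Choose $\xi\in(0,\lambda/4]$ such that none of the finitely many numbers $\ell$ lies in $(H,H+2\xi]$. Give the middle slots capacity $\zeta(H+2\xi)$, and give the other slots capacity $6H\zeta$. For small $\zeta$, a feasible profile satisfying (5) must have $\ell\le H$. The optimal revenue under $\mu_0$ is therefore at most
$$\zeta(\rho H+o(1)).\tag{6}$$

*The perturbed measures.* Fix $0\le a\le b<H$. Use the left pair of rank $a$, the middle pair of rank $b$, and the right pair of rank $b-a$, and close all other slots. By (4), the middle slot has positive utility on the support. Since $\rho/(1+\theta)=\lambda$ and $\rho/(1-\theta)=1-\lambda$, its users form an interval with endpoints $\zeta(x+o(1))$ and $\zeta(y+o(1))$, where
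$$x=-a-\lambda(H-b),\qquad y=b-a+(1-\lambda)(H-b)=x+H.$$

As $(a,b)$ varies, the numbers $x=-\lambda(3Ha+H-b)$ are distinct multiples of $\lambda$ in $[-H,0]$. Hence the intervals
$$Z_{ab}=\big(\zeta(x-\lambda/2),\ \zeta(x+\lambda/2)\big)$$
are pairwise disjoint. Obtain $\mu_{ab}$ from $\mu_0$ by changing the density to $1-2\xi/\lambda$ on the left half of $Z_{ab}$ and to $1+2\xi/\lambda$ on its right half. Properties 1 and 2 follow.

This change moves a mass $\zeta\xi$ across the point $\zeta x$. Under $\mu_{ab}$, the middle slot of the above profile thus has load $\zeta(H+\xi+o(1))$. For small $\zeta$ the profile is feasible, and its revenue $\zeta(\rho(H+\xi)+o(1))$ exceeds (6). One sufficiently small $\zeta$ works for all pairs $(a,b)$, which gives property 3. ∎

## 4 Algorithm when $P$ Is $\mathbb R$

Theorems 1.3 and 1.4 follow from four lemmas, which are proved in Section 4.3.

### 4.1 Description of the Algorithm and Proof of Theorem 1.3

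Without regularity assumptions, a small change of price may move a large volume of users. We therefore discretize the prices and the boundaries between slots separately, and require only approximate consistency between them. Exact consistency is restored afterwards.

Let $z_1,\dots,z_K$ be a $K$-sample with $K\ge n$, and put $\eta=\mu(\mathbb R)/K$ and $\delta=V/K$. The measure of a half-line differs by at most $\eta$ from $\eta$ times the number of sample points in it. Hence, for every interval $X$,
$$\Big|\mu(X)-\eta\,\#\{a:z_a\in X\}\Big|\le2\eta.\tag{7}$$

Set $\kappa_j=\max(0,\lfloor\nu_j/\eta\rfloor-2)$ and $g_j=v_{j+1}-v_j$, with the conventions $g_j(z_0)=-\infty$ and $g_j(z_{K+1})=+\infty$. A *plan* consists of prices $q_1,\dots,q_n\in\{0,\delta,\dots,V\}$ and integers $0=b_0\le b_1\le\dots\le b_n=K$ such that
$$g_j(z_{b_j})-\delta\le q_{j+1}-q_j\le g_j(z_{b_j+1})+\delta\qquad\forall j\in[n-1].\tag{8}$$
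Its *value* is $\eta\sum_jq_jm_j$, where
$$m_j=\min\big(\kappa_j,\ \#\{a:b_{j-1}<a\le b_j,\ v_j(z_a)\ge q_j\}\big).$$
Note that $\sum_jm_j\le K$. Let $\Gamma$ be the largest value of a plan.

**Lemma 4.1.** *Plans exist, and $\operatorname{Opt}(\mathbb R)\le\Gamma+(3n+1)V\eta$.*

**Lemma 4.2.** *A plan of value $\Gamma$ can be computed in time $O(nK^2)$.*

**Lemma 4.3.** *From a plan of value $\Gamma$, one can compute in time $O(nK^2)$ a feasible profile $p$ with $R(p)\ge\Gamma-(3n-1)V\eta$.*

*Proof of Theorem 1.3.* Take $K=\lceil6n/\varepsilon\rceil$ and $\mathrm{UB}=\Gamma+(3n+1)V\eta$. By the three lemmas, $\mathrm{UB}$ is an upper bound, and $\mathrm{UB}-R(p)\le6nV\eta\le\varepsilon V\mu(\mathbb R)$. The running time is $O(nK^2)=O(n^3/\varepsilon^2)$. ∎

### 4.2 Grid Prices and Proof of Theorem 1.4

In this subsection $\delta>0$ is arbitrary and the assumptions of Theorem 1.4 hold. Put
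$$\gamma=\max\Big(\frac{\delta}{M\Delta},\sqrt{\frac{2\delta}M}\Big).$$

**Lemma 4.4.** *If $p'\ge p$ componentwise and $p'_j\le p_j+\delta$, then $\mu(I_j(p'))\ge\mu(I_j(p))-2\bar\mu\gamma$.*

*Proof of Theorem 1.4.* The first two inequalities follow from $P_\delta\subseteq\delta\mathbb Z\subseteq\mathbb R$.

For the third, let $p\in[0,V]^n$ and round its prices up to multiples of $\delta$. As long as some slot exceeds its capacity, raise the price of one such slot by $\delta$. A slot with positive load has a price below $V$, so the prices remain in $P_\delta$ and the process ends at a feasible profile $q\ge p$.

If slot $j$ was never raised, apply Lemma 4.4 to $p$ and $q$. Otherwise apply it to the profile just before the last raise of $j$, where the load of $j$ exceeded $\nu_j$, and to $q$. In both cases,
$$\mu(I_j(q))\ge\min\big(\nu_j,\mu(I_j(p))\big)-2\bar\mu\gamma.$$
It follows that $R(q)\ge\sum_jp_j\mu(I_j(q))\ge S(p)-2nV\bar\mu\gamma$. Lemma 2.1 gives the third inequality.

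For the last assertion, take $n=1$, $t_1=0$, $d(s)=s^2-1$, and the Lebesgue measure on $[-1,1]$. Let $1/\delta$ be an integer and $\nu_1=\sqrt\delta$. Every grid price below $1$ gives a load of at least $2\sqrt\delta$, so $\operatorname{Opt}(\delta\mathbb Z)=0$. The price $1-\delta/4$ gives the load $\sqrt\delta$, so $\operatorname{Opt}(\mathbb R)\ge\frac34\sqrt\delta$. ∎

### 4.3 Proofs of the Lemmas

*Proof of Lemma 4.1.* By Lemma 2.1, it suffices to find, for each $p\in[0,V]^n$, a plan of value at least $S(p)-(3n+1)V\eta$.

We first reduce to the case where every $I_j(p)$ is nonempty. Let $u=\max_{0\le k\le n}(v_k-p_k)$, a continuous function with values in $[0,V]$. Define
$$\hat p_j=\max_{s\in\mathbb R}\big(v_j(s)-u(s)\big).$$
The maximum is attained because $v_j(s)\to-\infty$ as $|s|\to\infty$, and $0\le V-u(t_j)\le\hat p_j\le p_j$. We have $v_j-\hat p_j\le u$, with equality somewhere. Hence the best utility under $\hat p$ is still $u$, and every $I_j(\hat p)$ is nonempty. If $I_j(p)\ne\varnothing$, then $\hat p_j=p_j$ and $I_j(\hat p)=I_j(p)$. Thus $S(\hat p)\ge S(p)$, and we may replace $p$ by $\hat p$.

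All the $J_j(p)$ are now nonempty. By Fact 2.2, $J_j(p)$ and $J_{j+1}(p)$ share an endpoint $y_j$. These points satisfy $y_1\le\dots\le y_{n-1}$ and $g_j(y_j)=p_{j+1}-p_j$. Set
$$q_j=\delta\lfloor p_j/\delta\rfloor\quad(j\in[n]),\qquad b_j=\#\{a:z_a\le y_j\}\quad(j\in[n-1]).$$
Since $g_j$ is increasing and rounding changes a price difference by at most $\delta$, condition (8) holds.

A sample point $z_a$ in the interior of $I_j(p)$ satisfies $b_{j-1}<a\le b_j$ and $v_j(z_a)\ge q_j$. By (7) and $\nu_j\le\eta(\kappa_j+3)$, we obtain $\min(\nu_j,\mu(I_j(p)))\le\eta(m_j+3)$. Therefore
$$S(p)\le\eta\sum_j(q_j+\delta)m_j+3nV\eta\le\eta\sum_jq_jm_j+(3n+1)V\eta.\qquad∎$$

*Proof of Lemma 4.2.* We consider partial plans that satisfy all the constraints on the variables chosen so far.

- Let $U_j(q,b)$ be the maximum of $\sum_{i<j}q_im_i$ over $q_1,\dots,q_j$ and $b_1,\dots,b_{j-1}$, with $q_j=q$ and $b_{j-1}=b$.
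- Let $T_j(q,b)$ be the maximum of $\sum_{i\le j}q_im_i$ over $q_1,\dots,q_j$ and $b_1,\dots,b_j$, with $q_j=q$ and $b_j=b$.

Then $U_1(q,0)=0$, $U_1(q,b)=-\infty$ for $b>0$, and $\Gamma=\eta\max_qT_n(q,K)$. By (8),
$$U_{j+1}(q,b)=\max\big\{T_j(r,b):q-g_j(z_{b+1})-\delta\le r\le q-g_j(z_b)+\delta\big\}.$$
For fixed $b$, Fact 2.3 gives these values for all $q$ in time $O(K)$.

Next fix $j$ and $q$. Let $C(b)=\#\{a\le b:v_j(z_a)\ge q\}$, and let $\beta(b)$ be the least $b'\ge0$ with $C(b')\ge C(b)-\kappa_j$. Both functions are nondecreasing and can be tabulated in time $O(K)$. Splitting according to which term attains the minimum in the definition of $m_j$, we get
$$T_j(q,b)=\max\Big(q\kappa_j+\max_{b'<\beta(b)}U_j(q,b'),\ \ qC(b)+\max_{\beta(b)\le b'\le b}\big(U_j(q,b')-qC(b')\big)\Big).$$
Fact 2.3 gives these values for all $b$ in time $O(K)$. Each slot thus costs $O(K^2)$, and the stored maximizers yield an optimal plan. ∎

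*Proof of Lemma 4.3.* We first make the prices consistent with the boundaries of the plan, then account for the sample points it leaves unserved, and finally return to $\mu$.

*Step 1: removing the tolerance in (8).* Define $r\in\mathbb R^n$ by taking $r_{j+1}-r_j$ to be the point of $[g_j(z_{b_j}),g_j(z_{b_j+1})]$ nearest to $q_{j+1}-q_j$, and by normalizing so that $\max_j(r_j-q_j)=0$. Each difference changes by at most $\delta$, so
$$q_j-(n-1)\delta\le r_j\le q_j.\tag{9}$$
Let $b_{j-1}<a\le b_j$. Then $g_k(z_a)\le r_{k+1}-r_k$ for $j\le k<n$, and $g_k(z_a)\ge r_{k+1}-r_k$ for $1\le k<j$. Summing these inequalities shows that $z_a\in J_j(r)$.

Let $A=\{j\in[n]:m_j\ge1,\ r_j>0\}$. To each $j\in A$, assign $m_j$ sample points $z_a$ with $b_{j-1}<a\le b_j$ and $v_j(z_a)\ge q_j$. Put $\pi_j=r_j$ for $j\in A$ and $\pi_0=0$. The following invariant holds.

> Each $j\in A$ has exactly $m_j$ assigned points and satisfies $\pi_j\ge r_j$. Moreover, $\pi_0=0$, and each assigned point is assigned to an option that is best for it in $A\cup\{0\}$ under $\pi$.

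*Step 2: assigning the remaining points.* We insert these points one at a time by the Hungarian method. Any number of points may be assigned to option $0$. For a sample point $z$ and $k\in A\cup\{0\}$, define the slack
$$\sigma(z,k)=\max_{\ell\in A\cup\{0\}}\big(v_\ell(z)-\pi_\ell\big)-\big(v_k(z)-\pi_k\big)\ge0.$$

To insert $z$, build a digraph on $\{z\}\cup A\cup\{0\}$. It has an arc from $z$ to each option $k$, of length $\sigma(z,k)$. It also has an arc from each $j\in A$ to each other option $k$, whose length is the minimum of $\sigma(z',k)$ over the points $z'$ assigned to $j$. Let $D_k$ be the distance from $z$ to $k$, and choose a simple shortest path from $z$ to $0$.

Raise each $\pi_k$ by $e_k=\max(0,D_0-D_k)$, and note that $e_0=0$. Assign $z$ to the first option on the path. For each later arc $(j,k)$ of the path, move from $j$ to $k$ a point that attains the length of this arc. Each $j\in A$ keeps $m_j$ points.

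Under the new prices, the best options of a point $z'$ are the minimizers of $k\mapsto\sigma(z',k)+e_k$, where $\sigma$ is the old slack. We check the invariant in three cases.

- If $z'$ was assigned to $0$, this function vanishes at $0$, so option $0$ remains best.
- If $z'$ was assigned to $j\in A$, then $D_k\le D_j+\sigma(z',k)$ gives $\sigma(z',k)+e_k\ge e_j$ for all $k$. Equality holds for $k=j$. It also holds if $z'$ is moved to $k$, since then $D_j+\sigma(z',k)=D_k\le D_0$.
- For the new point, $\sigma(z,k)+e_k\ge D_k+e_k\ge D_0$, with equality at the first option on the path.

With Dijkstra's algorithm, one insertion takes time $O(nK+n^2)$. Since $K\ge n$, all insertions together take time $O(nK^2)$.

*Step 3: returning to $\mu$.* Set $p_j=\pi_j$ for $j\in A$ and $p_j=V$ otherwise. The slots outside $A$ have load zero and never offer positive utility. Every sample point is therefore assigned to a best option under $p$.

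Let $j\in A$. The $m_j$ points assigned to $j$ lie in $I_j(p)$. By Fact 2.2, every sample point in the interior of $I_j(p)$ is one of them. Applying (7) to $I_j(p)$ and to its interior gives
$$\eta(m_j-2)\le\mu(I_j(p))\le\eta(m_j+2)\le\nu_j,$$
where the last inequality uses $1\le m_j\le\kappa_j$. Thus $p$ is feasible.

Finally, $0<r_j\le\min(p_j,V)$ for $j\in A$, while $r_jm_j\le0$ for $j\notin A$. Together with (9), this yields
$$R(p)\ge\sum_{j\in A}r_j\,\mu(I_j(p))\ge\eta\sum_{j=1}^nr_jm_j-2nV\eta\ge\Gamma-(n-1)V\eta-2nV\eta.\qquad∎$$

*Proof of Lemma 4.4.* We may assume that $I_j(p)=[x,y]$ with $y-x\ge2\gamma$, since the claim is trivial otherwise. Let $s\in[x+\gamma,y-\gamma]$.

Apply Fact 2.1 between $x$ and $s$ for the earlier slots, and between $s$ and $y$ for the later ones. It shows that, under $p$, slot $j$ beats every other slot at $s$ by at least $M\Delta\gamma\ge\delta$. Strong concavity of $v_j$ gives
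$$v_j(s)-p_j\ge\frac M2(s-x)(y-s)\ge\frac M2\gamma^2\ge\delta.$$
Hence $s\in I_j(p')$. Slot $j$ thus loses a set of length at most $2\gamma$, whose measure is at most $2\bar\mu\gamma$. ∎

## 5 Conclusion

In the model of [2], time slot pricing with a finite price set has complexity $\Theta(n^2|P|^2)$ for $n,|P|\ge3$. The lower bound relies on query access to $\mu$ and on a specially chosen price set. It leaves room for faster algorithms when the measure is given explicitly or the prices are equally spaced.

For real prices, uniform grids have a worst-case error of order $\sqrt\delta$ under strong convexity and a bounded density. Allowing the final prices to leave the grid reduces the error to at most $6n\delta\mu(\mathbb R)$ for a step $\delta=V/K$, and it removes the regularity assumptions once a sample is available. These guarantees are additive. We leave open whether a relative error $\varepsilon$ can be achieved in comparable time when the optimal revenue is much smaller than $V\mu(\mathbb R)$.
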